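# Adjacent-Window Fluctuations of Arbitrary Rolling Subspace Estimators: A Lower Bound Tight to a Factor 16/9 in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A rolling estimate of a principal subspace moves at every step, even when the population is fixed. For strong spikes and a flat window of width $W$, the mean squared projector increment is known to be of order $r/W^2$ and has been proposed as a noise baseline [1]. We ask what becomes of this baseline for weak spikes, and how far any estimator can lower it. The data are i.i.d. Gaussian in dimension $n$, with $r$ equal spikes of strength $\theta$ in a uniformly random subspace. Both $r$ and $\theta$ are fixed, and $n/W\to\gamma\in(0,\theta^2)$. We show that the flat-window increment is asymptotic to $4r\chi/W$, where $\chi=\gamma/(\theta^2-\gamma)+\gamma/(\theta+\gamma)$. The main result covers every rank-$r$ projector computed from the last $W$ observations that keeps a fraction $\eta\in(0,1)$ of the overlap achieved by PCA. Its mean squared increment is at least $(\Lambda-o(1))\,r/W^2$, where

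$$\Lambda=\eta\chi\max\Big\{\frac{2\chi}{1-\eta},\ 24+\frac{8\kappa^2}{1-\kappa}\Big\},\qquad \kappa=\frac{\gamma}{\theta^2}.$$

Tapered PCA, randomized by a single coin toss, shows that the optimal constant is at most $\frac{16}{9}\Lambda$ for all these parameters. The bound becomes exact as $\eta\to1$ and as $\theta\to\infty$. At the BBP threshold $\kappa=1$, the optimal constant diverges like $(1-\kappa)^{-2}$.

## 1 Conventions on proof status

Every lemma, proposition and theorem below has a complete proof. The outside inputs are the standard facts (F1)–(F3) of §2 and the Marchenko–Pastur theorem, stated where it is used. Nothing depends on the two deferred steps of [1].

We first analyze weighted sample covariances (§3.1) and obtain the exact increments of flat and tapered PCA (§3.2). We then derive two constraints that bind every rolling estimator (§3.3), turn them into inequalities for finite sequences (§3.4), and deduce the lower bound and its near-attainment (§3.5). Section 4 lists what is not settled. Section 5 collects the results and discusses earlier work.

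## 2 Setup and assumptions

**Assumption 2.1** (Static spiked null). $V$ is a uniformly distributed $n\times r$ matrix with orthonormal columns, and $P=VV^\top$. Given $V$, the vectors $x_s$, $s\in\mathbb Z$, are i.i.d. $N(0,I+\theta P)$.

**Assumption 2.2** (Asymptotic regime). The rank $r$ and the strength $\theta$ are fixed, $n\to\infty$, $n/W\to\gamma>0$, and $\theta>\sqrt\gamma$.

Both assumptions are in force throughout. The condition $\theta>\sqrt\gamma$ places the spikes above the Baik–Ben Arous–Péché (BBP) threshold [2]. Put $\kappa=\gamma/\theta^2<1$, $\nu=\gamma/\theta$, and

$$\Phi(q)=\frac{1+\nu q}{1-\kappa q}=\sum_{k\ge0}c_kq^k,\qquad c_0=1,\quad c_k=(\kappa+\nu)\kappa^{k-1}\ \ (k\ge1),$$

$$a_*=\frac1{\Phi(1)},\qquad \chi_1=\frac{\kappa}{1-\kappa},\qquad \chi_2=\frac{\nu}{1+\nu},\qquad \chi=\chi_1+\chi_2=\frac{\Phi'(1)}{\Phi(1)}.$$

Let $\Pi(A)$ denote the top-$r$ spectral projector of a symmetric matrix $A$. The estimator studied in [1] is $\widehat P_t=\Pi(\widehat\Sigma_t)$, where $\widehat\Sigma_t=W^{-1}\sum_{s=t-W+1}^tx_sx_s^\top$. Its overlap $\operatorname{tr}(\widehat P_tP)/r$ tends to the familiar value $a_*$ (Paul [3]; see also (3.3)).

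**Definition 2.3** (Rolling rules). A *rolling rule* is, for each $n$, a process

$$F_t=f_n(x_{t-W+1},\dots,x_t,\omega_t)$$

of rank-$r$ orthogonal projectors. Here $f_n$ is measurable, and $(\omega_t)$ is a stationary sequence independent of $V$ and the data. The *efficiency* of the rule is

$$\operatorname{eff}(F)=\liminf_n\frac{\mathbb E\operatorname{tr}(F_tP)}{r\,a_*}.$$

Write $\underline T(F)$ and $\overline T(F)$ for the lower and upper limits of $W^2\,\mathbb E\|F_t-F_{t-1}\|_F^2/r$. For $0<\eta<1$, set

$$T^*(\eta)=\inf\{\overline T(F):\operatorname{eff}(F)\ge\eta\},\qquad \Lambda(\eta)=\eta\chi\max\Big\{\frac{2\chi}{1-\eta},\ 24+\frac{8\kappa^2}{1-\kappa}\Big\}.$$

A rule may know $\gamma$ and $\theta$. It need not be spectral, continuous or equivariant. The variable $\omega_t$ allows a random seed, or a periodic updating schedule with uniformly random phase.

We write $X\approx Y$ if $\|X-Y\|_F\to0$ in probability. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cW}$. Constants never depend on $n$. We use the following facts from [4, Ch. 5–7], [5, Ch. II] and [6, Ch. V].

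**(F1)** If centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$ (Sudakov–Fernique). An $O(W^{-1/2})$-Lipschitz function of a standard Gaussian vector is w.o.p. within any fixed positive distance of its mean.

**(F2)** Let $y,\tilde y$ be independent standard Gaussian vectors of dimension $O(W)$, and let $G$ be deterministic with bounded operator norm. For fixed $\epsilon>0$, w.o.p. $|y^\top Gy-\operatorname{tr}G|+|y^\top G\tilde y|\le\epsilon W$ (Hanson–Wright).

**(F3)** Where $\lambda_r-\lambda_{r+1}\ge\delta$, the map $\Pi$ is smooth. Its first two derivatives, from operator norm to Frobenius norm, are bounded in terms of $r$ and $\delta$. In an eigenbasis, the derivative in direction $E$ has entries $E_{ij}/(\lambda_i-\lambda_j)$ at $(i,j)$ and $(j,i)$ for $i\le r<j$, and is zero elsewhere. Also, if $\lambda_r(A)-\lambda_{r+1}(A+E)\ge\delta$, then $\|\Pi(A+E)-\Pi(A)\|_F\le\sqrt2\,\|E\,\Pi(A)\|_F/\delta$ (Davis–Kahan).

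## 3 Results proved here

### 3.1 Weighted covariances

Write $x_s=\sqrt{1+\theta}\,Vg_s+y_s$. Given $V$, the vectors $g_s\in\mathbb R^r$ and $y_s\in V^\perp$ are independent standard Gaussians.

A *profile* is a bounded, compactly supported, piecewise continuous function $h:\mathbb R\to[0,\infty)$ with $\kappa\|h\|^2<1$. Norms and inner products of profiles are taken in $L^2(\mathbb R)$. Put $w=h/(1+\nu h)$, $h_s=h(s/W)$, $w_s=w(s/W)$, and

$$S_h=\frac1W\sum_sw_sx_sx_s^\top,\qquad A_h=\frac1W\sum_sw_sy_sy_s^\top,\qquad B_h=\frac{\sqrt{1+\theta}}W\sum_sw_sy_sg_s^\top.$$

Let $z_h=\theta+\int h$, and let $R_h=(z_h-A_h)^{-1}$, acting on $V^\perp$. Both the upper and the lower bound are built from the $n\times r$ matrices

$$\varphi(h)=V+R_hB_h.$$

**Lemma 3.1** (Joint behavior of weighted covariances). *Let $h,\tilde h$ be profiles.*

1. *For some $\delta>0$, w.o.p. $\|A_h\|_{\rm op}\le z_h-\delta$.*
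2. *$W^{-1}\operatorname{tr}R_h\approx\nu$ and $W^{-1}\operatorname{tr}(R_hR_{\tilde h})\approx\kappa/(1-\kappa\langle h,\tilde h\rangle)$.*
3. *$\varphi(h)^\top\varphi(\tilde h)\approx\Phi(\langle h,\tilde h\rangle)I_r$ and $(z_h-S_h)\varphi(h)\approx\theta(1-\int h)V$.*
4. *Suppose $\int h=1$. Then w.o.p. the top $r$ eigenvalues of $S_h$ are within any fixed positive distance of $1+\theta$, and the others are at most $1+\theta-\delta$. Moreover, $\Pi(S_h)\approx\varphi(h)\varphi(h)^\top/\Phi(\|h\|^2)$.*

*Proof.* Condition on $V$. For $0<\tau<1/\sup w$, put

$$Z(\tau)=\frac\gamma\tau+\int\frac{w}{1-\tau w}.$$

This function is convex. Since $w/(1-\nu w)=h$, we have $Z(\nu)=z_h$ and $Z'(\nu)=\|h\|^2-1/\kappa<0$.

(1) Let $Y$ have columns $y_s$. Then $(W\|A_h\|_{\rm op})^{1/2}$ is the maximum of $a^\top Yb$ over unit vectors $a\in V^\perp$ and vectors $b=(\sqrt{w_s}u_s)_s$ with $|u|=1$. Compare this process with $|b|\langle\xi,a\rangle+\langle\xi',b\rangle$, where $\xi,\xi'$ are independent standard Gaussians. The increment variance of the second process exceeds that of the first by

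$$(|b|-|\tilde b|)^2+2(1-\langle a,\tilde a\rangle)(|b||\tilde b|-\langle b,\tilde b\rangle)\ge0.$$

Because $\tau|b|^2+\sum_s(1-\tau w_s)u_s^2=1$, Cauchy–Schwarz bounds the second process by

$$\Big(\frac{|\xi|^2}\tau+\sum_s\frac{w_s\xi_s'^2}{1-\tau w_s}\Big)^{1/2}.$$

By (F1), $\limsup\mathbb E\|A_h\|_{\rm op}^{1/2}\le Z(\tau)^{1/2}$. Take $\tau$ slightly above $\nu$, so that $Z(\tau)<z_h$, and apply Gaussian concentration.

(2) By the Marchenko–Pastur theorem [7], the spectral distribution of $A_h$ converges in probability to a law $\mu$ whose transform $m(z)=\gamma\int(z-x)^{-1}d\mu(x)$ satisfies $Z(m(z))=z$ for large $z$. Thus $m(Z(\tau))=\tau$ for small $\tau>0$. On $(0,\nu]$ we have $Z\ge z_h$, which lies to the right of the support of $\mu$. The identity therefore extends analytically to $\tau=\nu$. Together with (1), this gives $W^{-1}\operatorname{tr}R_h\approx\nu$.

Let $\sigma=W^{-1}\operatorname{tr}(R_hR_{\tilde h})$, and let $R_h^{(s)}$ be the resolvent with $y_s$ deleted. On the event in (1), it has norm at most $1/\delta$ and differs from $R_h$ by rank at most one. The Sherman–Morrison formula reads

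$$R_hy_s=\frac{R_h^{(s)}y_s}{1-w_s\,y_s^\top R_h^{(s)}y_s/W}.$$

By (F2) and a union bound, the denominator is $\approx1-\nu w_s=(1+\nu h_s)^{-1}$, uniformly over the $O(W)$ relevant indices. With the same uniformity,

$$\frac{y_s^\top R_hy_s}W\approx\nu(1+\nu h_s),\qquad \frac{y_s^\top R_hR_{\tilde h}y_s}W\approx\sigma(1+\nu h_s)(1+\nu\tilde h_s).\tag{3.1}$$

Taking the trace in $(z_h-A_h)R_hR_{\tilde h}=R_{\tilde h}$ now gives $\sigma(\theta-\nu\langle h,\tilde h\rangle)\approx\nu$. This is the second claim, since $\nu/\theta=\kappa$.

(3) Condition also on the $y_s$, and apply (F2) to the $g_s$. By (3.1),

$$B_h^\top R_hR_{\tilde h}B_{\tilde h}\approx(1+\theta)\sigma\langle h,\tilde h\rangle I_r,\qquad B_h^\top R_hB_h\approx(1+\theta)\nu\Big(\int wh\Big)I_r.$$

The first relation and $(1+\theta)\kappa=\kappa+\nu$ give the Gram formula. Block multiplication gives

$$(z_h-S_h)\varphi(h)=V\big(z_h-V^\top S_hV-B_h^\top R_hB_h\big).$$

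Now use $V^\top S_hV\approx(1+\theta)(\int w)I_r$ and $w+\nu wh=h$.

(4) Here $z_h=1+\theta$, and interlacing gives $\lambda_{r+1}(S_h)\le\|A_h\|_{\rm op}$. By (3), the columns of $\varphi(h)/\Phi(\|h\|^2)^{1/2}$ are asymptotically orthonormal approximate eigenvectors with eigenvalue $z_h$. By (1), their components outside the range of $\Pi(S_h)$ tend to zero. This proves the projector formula and the convergence of the top $r$ eigenvalues. Applying (F1) to $\lambda_i(S_h)^{1/2}$ makes the eigenvalue statement hold w.o.p. □

Let $\mathcal I=(0,1]$, so that $\widehat\Sigma_W=(1+\nu)S_{\mathbf 1_{\mathcal I}}$. The top $r$ eigenvalues of $\widehat\Sigma_W$ are therefore separated from the rest and tend to

$$\rho=(1+\theta)(1+\nu).\tag{3.2}$$

Since $V^\top\varphi(h)=I_r$, we also have

$$V^\top\widehat P_WV\approx a_*I_r.\tag{3.3}$$

### 3.2 Exact increments: flat and tapered windows

We condition on the shared observations, as in [1]. A single observation now changes the covariance by order one in operator norm, so most of its effect must be treated exactly before linearizing.

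**Proposition 3.2** (Flat window). *$W\,\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\to4r\chi$.*

*Proof.* Let $C_t=W^{-1}\sum_{s=t-W+1}^{t-1}x_sx_s^\top$, $Q=\Pi(C_t)$, and $R=(\rho-C_t)^{-1}(I-Q)$. Lemma 3.1 with $W-1$ observations, together with interlacing, gives

$$\frac{\operatorname{tr}R}W\approx\frac\nu{1+\nu},\qquad\frac{\operatorname{tr}R^2}W\approx\frac{\chi_1}{(1+\nu)^2}.$$

Let $x$ be $x_t$ or $x_{t-W}$. Put $u=x/\sqrt W$, $\bar u=(I-Q)u$, and $\bar C=C_t+\bar u\bar u^\top$. Since $|Qx|=O_{\mathbb P}(1)$, the matrix $\bar C$ is within $O_{\mathbb P}(W^{-1/2})$ of the full-window covariance $C_t+uu^\top$. With probability tending to one, it therefore has exactly $r$ eigenvalues near $\rho$, separated from the rest. As $\bar C$ agrees with $C_t$ on the range of $Q$, it follows that $\Pi(\bar C)=Q$.

Expanding at $\bar C$ by (F3), and using Sherman–Morrison and (F2), gives

$$\sqrt W\big(\Pi(C_t+uu^\top)-Q\big)\approx b(Qx)^\top+(Qx)b^\top,\qquad b=\frac{Ru}{1-u^\top Ru}\approx(1+\nu)Ru.$$

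Here $Qb=0$ and $|b|^2\approx\chi_1$. By (F2), the vectors $b$ belonging to $x_t$ and $x_{t-W}$ are asymptotically orthogonal. Hence

$$W\|\widehat P_t-\widehat P_{t-1}\|_F^2\approx2\chi_1\big(|Qx_t|^2+|Qx_{t-W}|^2\big).$$

By Davis–Kahan, w.o.p. $W\|\Pi(C_t+uu^\top)-Q\|_F^2\le C|u|^2|Qx|^2$. This bound has bounded second moment, so we may take expectations. Finally, $\mathbb E|Qx|^2\to r(1+\theta a_*)$ by (3.3), and $\chi_1(1+\theta a_*)=\chi$. □

**Proposition 3.3** (Tapered window). *Let $h\in C^2(\mathbb R)$ be a profile supported in $[0,1]$, with $\int h=1$ and $q=\|h\|^2$. The rule*

$$F_t=\Pi\Big(\sum_{j=1}^Ww_j\,x_{t-W+j}x_{t-W+j}^\top\Big)$$

*satisfies*

$$\operatorname{eff}(F)=\frac{\Phi(1)}{\Phi(q)},\qquad\underline T(F)=\overline T(F)=2\|h'\|^2\,\frac{\Phi'(q)}{\Phi(q)}.$$

*Proof.* The efficiency follows from Lemma 3.1(4). Put $h^\tau=h(\cdot-\tau)$ and $G(\tau)=\Pi(S_{h^\tau})$, so that $F_W=G(0)$ and $F_{W+1}=G(1/W)$.

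For $0\le\tau\le1$, the first two $\tau$-derivatives of $S_{h^\tau}$ have norm at most $C\|W^{-1}\sum_{s=0}^{2W}x_sx_s^\top\|_{\rm op}$, which is w.o.p. bounded. Thus w.o.p. the eigengap persists on a fixed interval $[0,\tau_0]$, and $G'$ and $G''$ are bounded there by (F3). For fixed $\tau\in(0,\tau_0]$, Taylor's formula gives, w.o.p.,

$$\Big\|W(F_{W+1}-F_W)-\frac{G(\tau)-G(0)}\tau\Big\|_F\le C(\tau+W^{-1}).$$

By Lemma 3.1(3) and (4),

$$\|G(\tau)-G(0)\|_F^2\approx2r\Big(1-\frac{\Phi(\langle h,h^\tau\rangle)^2}{\Phi(q)^2}\Big).$$

Also $\langle h,h^\tau\rangle=q-\frac12\tau^2\|h'\|^2+o(\tau^2)$. The exceptional event contributes $O(W^2e^{-cW})$ to the normalized mean square. Let $n\to\infty$ and then $\tau\to0$. □

### 3.3 Two constraints on every rule

Fix any rolling rule and write $F=F_W$. It uses the observations with $s/W\in\mathcal I$. The first constraint says that $F$ cannot align with fluctuations caused by other observations.

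**Lemma 3.4** (Observations outside the window). *For every profile $h$, $F\varphi(h)\approx F\varphi(h\mathbf 1_{\mathcal I})$.*

*Proof.* Let $h^{(0)}=h\mathbf 1_{\mathcal I}$, and let $m$ be an integer larger than the diameter of $\mathcal I\cup\operatorname{supp}h$. For $1\le j\le N$, put

$$h^{(j)}=h^{(0)}+(h-h^{(0)})(\cdot-jm),\qquad D_j=\varphi(h^{(j)})-\varphi(h^{(0)}).$$

For distinct $i,j\ge0$ we have $\langle h^{(i)},h^{(j)}\rangle=\|h^{(0)}\|^2$, while $\|h^{(j)}\|=\|h\|$ for $j\ge1$. By Lemma 3.1(3),

$$D_i^\top D_j\approx\mathbf 1_{i=j}\big(\Phi(\|h\|^2)-\Phi(\|h^{(0)}\|^2)\big)I_r.$$

Bessel's inequality gives $\sum_{j\le N}\|FD_j\|_F^2\le r\Phi(\|h\|^2)+o_{\mathbb P}(1)$.

Given $V$, the observations outside the window are i.i.d. and independent of the window and of $\omega_W$. So every $FD_j$ has the law of $F(\varphi(h)-\varphi(h^{(0)}))$. Therefore

$$\limsup_n\mathbb E\min\big\{1,\|F(\varphi(h)-\varphi(h^{(0)}))\|_F^2\big\}\le r\Phi(\|h\|^2)/N.$$

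Let $N\to\infty$. □

The second constraint says that a rule which aligns with $V$ must also align, in a fixed proportion, with fluctuations inside its window.

**Lemma 3.5** (Observations inside the window). *For $0\le v<1$, $F\varphi(v\mathbf 1_{\mathcal I})\approx\Phi(v)FV$. Moreover, $\operatorname{eff}(F)\le1$.*

*Proof.* Write $\widehat\Sigma=\widehat\Sigma_W$ and $\widehat P=\widehat P_W$. Let $\mathbb E_*$ denote expectation given $x_1,\dots,x_W,\omega_W$. We first show that

$$G(I-\widehat P)V\approx0\tag{3.4}$$

for any matrix $G$ that is a function of these variables and has $\|G\|_F=O_{\mathbb P}(1)$.

Work in an eigenbasis of $\widehat\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Relative to the uniform law, $P$ has conditional density proportional to $\exp(\frac12W\beta\sum_i\lambda_iP_{ii})$, where $\beta=\theta/(1+\theta)$. Coordinate sign changes preserve this law, so $\mathbb E_*P$ is diagonal.

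Under an infinitesimal rotation of the $(i,j)$ plane, the entries $P_{ii},P_{jj},P_{ij}$ have derivatives $2P_{ij}$, $-2P_{ij}$ and $P_{jj}-P_{ii}$. Invariance of the uniform law gives

$$W\beta(\lambda_i-\lambda_j)\,\mathbb E_*P_{ij}^2=\mathbb E_*(P_{ii}-P_{jj})\le1.$$

On the event $\mathcal E=\{V^\top\widehat PV\succeq\frac12a_*I_r\}$ we have $\sum_{i\le r}P_{ij}^2=(P\widehat PP)_{jj}\ge\frac12a_*P_{jj}$. Consequently,

$$\max_{j>r}\mathbb E_*P_{jj}\le\frac{2r}{a_*W\beta(\lambda_r-\lambda_{r+1})}+\mathbb E_*\mathbf 1_{\mathcal E^c}\approx0,$$

by the eigengap and (3.3). Since $\mathbb E_*\|G(I-\widehat P)V\|_F^2\le\|G\|_F^2\max_{j>r}\mathbb E_*P_{jj}$, this proves (3.4). Taking $G=F$ gives $FV\approx F\widehat PV$, and (3.3) then yields $\operatorname{eff}(F)\le1$.

For $h=v\mathbf 1_{\mathcal I}$ we have $S_h=\bar w\widehat\Sigma$, where $\bar w=v/(1+\nu v)$, and $z_h=\theta+v$. From (3.2),

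$$z_h-\bar w\rho=\frac{\theta(1-v)}{\Phi(v)}>0.$$

Thus $f(x)=\theta(1-v)/(z_h-\bar wx)$ is bounded near $[0,\rho]$, and $f(\rho)=\Phi(v)$. Lemma 3.1(3) gives $\varphi(h)\approx f(\widehat\Sigma)V$, so

$$\varphi(h)-\Phi(v)V\approx\big(f(\widehat\Sigma)-\Phi(v)I\big)(I-\widehat P)V.$$

Apply (3.4) with $G=F(f(\widehat\Sigma)-\Phi(v)I)$. □

### 3.4 Reduction to finite sequences

By Lemma 3.1(3), the matrices $\varphi(h)$ have the same limiting inner products as the vectors $(\sqrt{c_k}\,h^{\otimes k})_{k\ge0}$ in $\bigoplus_kL^2(\mathbb R^k)$. We split the $k$-th component according to the earliest and latest of its $k$ time arguments.

Fix an integer $M\ge2$. Call $(\frac{a-1}M,\frac aM]$ *block $a$*, and let $J_{a,b}$ be the union of blocks $a,\dots,b$, which is empty if $a>b$. Let $\Omega_k(a,b)\subset\mathbb R^k$ consist of the points whose smallest coordinate lies in block $a$ and whose largest lies in block $b$. Its volume depends only on $b-a$ and is denoted $p_k(b-a)$.

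**Proposition 3.6** (Coefficient inequalities). *Suppose that, along a subsequence,*

$$\mathbb E\operatorname{tr}(F_tP)/r\to\alpha,\qquad W^2\,\mathbb E\|F_t-F_{t-1}\|_F^2/r\to T<\infty.$$

*For every $M\ge2$ and $k_0\ge1$ there are numbers $H_k(a,b)\ge0$, indexed by $1\le k\le k_0$ and $0\le a\le b\le M+1$, which vanish when $a=0$ or $b=M+1$ and have the following property. With*

$$\mathcal N_k=\sum_{a\le b}H_k(a,b)^2,\qquad\mathcal D_k=\sum_{1\le a\le b}\big(H_k(a,b)-H_k(a-1,b-1)\big)^2,$$

*one has*

$$\alpha+\sum_k\mathcal N_k\le1,\qquad\sum_k\mathcal D_k\le\frac T{2M^2},\qquad\sum_{a\le b}\sqrt{p_k(b-a)}\,H_k(a,b)\ge\sqrt{c_k\alpha}.\tag{3.5}$$

*Proof.* A rule of width $W$ is also a rule of width $M\lceil W/M\rceil$. This change affects none of the limits, so we assume $W=ML$ with $L$ an integer.

*Step 1: extracting the $k$-th component.* For an interval $J=J_{a,b}$ and a small $\epsilon>0$, put

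$$\psi_k(J)=\frac1{k!\,\epsilon^k\sqrt{c_k}}\sum_{j=0}^k(-1)^{k-j}\binom kj\varphi(j\epsilon\mathbf 1_J).$$

Then $V^\top\psi_k(J)=0$. For fixed $\epsilon$, Lemma 3.1(3) expresses the limit of $\psi_k(J)^\top\psi_l(J')$ as a mixed finite difference of $(v,v')\mapsto\Phi(vv'|J\cap J'|)$ at the origin. Lemma 3.5 likewise expresses $F\psi_k(\mathcal I)$ through a finite difference of $\Phi$. As $\epsilon\to0$, the normalized differences converge to Taylor coefficients.

Only finitely many indices and intervals occur. We may therefore let $\epsilon=\epsilon_n\to0$ so slowly that

$$\psi_k(J)^\top\psi_l(J')\approx\mathbf 1_{k=l}\,|J\cap J'|^kI_r,\tag{3.6}$$

$$F\psi_k(J)\approx F\psi_k(J\cap\mathcal I),\qquad F\psi_k(\mathcal I)\approx\sqrt{c_k}\,FV.\tag{3.7}$$

The first relation in (3.7) comes from Lemma 3.4.

*Step 2: an orthonormal system.* Define

$$\xi_k(a,b)=\psi_k(J_{a,b})-\psi_k(J_{a+1,b})-\psi_k(J_{a,b-1})+\psi_k(J_{a+1,b-1}).$$

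By (3.6), the $\psi_k(J)$ have the limiting inner products of the indicators of the cubes $J^k$. By inclusion–exclusion, the $\xi_k(a,b)$ have those of the indicators of the disjoint sets $\Omega_k(a,b)$.

Put $\bar\xi_k(a,b)=\xi_k(a,b)/\sqrt{p_k(b-a)}$. If $p_k(b-a)=0$, then $\xi_k(a,b)\approx0$ and we set $\bar\xi_k(a,b)=0$. The columns of $V$ and of the remaining $\bar\xi_k(a,b)$ are asymptotically orthonormal. For any random matrix $G$ with $n$ columns, it follows that

$$\|GV\|_F^2+\sum_{k,a,b}\|G\bar\xi_k(a,b)\|_F^2\le(1+o_{\mathbb P}(1))\|G\|_F^2.\tag{3.8}$$

Let $Y_k(a,b)=\min\{\|F\bar\xi_k(a,b)\|_F,\sqrt r\}$. The truncation changes the value by $o_{\mathbb P}(1)$, and it allows us to pass from convergence in probability to expectations. Along a further subsequence, define

$$H_k(a,b)=\lim\big(\mathbb E\,Y_k(a,b)^2/r\big)^{1/2}.$$

If $a=0$ or $b=M+1$, the four terms of $\xi_k(a,b)$ cancel in pairs once their intervals are intersected with $\mathcal I$. So $H_k(a,b)=0$ by (3.7). Inequality (3.8) with $G=F$ gives the first part of (3.5).

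The $\xi_k(a,b)$ with $1\le a\le b\le M$ sum to $\psi_k(\mathcal I)$. By (3.7),

$$\sqrt{c_k}\,\|FV\|_F\le\sum_{a\le b}\sqrt{p_k(b-a)}\,Y_k(a,b)+o_{\mathbb P}(1).$$

Minkowski's inequality gives the third part of (3.5).

*Step 3: shifting by one block.* Let $F'=F_{W+L}$, and define $Y'_k(a,b)$ with $F'$ in place of $F$. By stationarity, $Y'_k(a,b)$ has the law of $Y_k(a-1,b-1)$.

Consider the metric $\operatorname{dist}(F,F')=\min\|U-U'\|_F$, the minimum being over orthonormal bases $U,U'$ of the two ranges. Since $\|F\bar\xi\|_F=\|U^\top\bar\xi\|_F$, inequality (3.8) with $G=(U-U')^\top$ gives

$$\sum_{k,a,b}\big(Y_k(a,b)-Y'_k(a,b)\big)^2\le\operatorname{dist}(F,F')^2+o_{\mathbb P}(1).$$

By the reverse triangle inequality in $L^2$,

$$r\sum_k\mathcal D_k\le\limsup\mathbb E\operatorname{dist}(F,F')^2.$$

Let $\Delta_t=\|F_t-F_{t-1}\|_F$, and let $\vartheta_i$ be the principal angles between $F_t$ and $F_{t-1}$. Then $\Delta_t^2=2\sum_i\sin^2\vartheta_i$, and

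$$\operatorname{dist}(F_t,F_{t-1})^2=\sum_i2(1-\cos\vartheta_i)\le\sum_i(\sin^2\vartheta_i+\sin^4\vartheta_i).$$

Hence $\operatorname{dist}(F_t,F_{t-1})\le\Delta_t/\sqrt2+\Delta_t^2/2$. The metric is bounded by $\sqrt{2r}$, so summing over $W<t\le W+L$ gives

$$\operatorname{dist}(F,F')\le\frac1{\sqrt2}\sum_t\Delta_t+\min\Big\{\sqrt{2r},\ \frac12\sum_t\Delta_t^2\Big\}.$$

The last term is bounded and has mean $O(1/W)$, so it tends to zero in $L^2$. The first term has $L^2$ norm at most $\sqrt{rT/2}/M+o(1)$. This proves the second part of (3.5). □

### 3.5 Lower bound and near-attainment

**Theorem 3.7** (Lower bound for all rolling rules). *Let $0<\eta<1$. Every rolling rule with $\operatorname{eff}(F)\ge\eta$ has $\underline T(F)\ge\Lambda(\eta)$. In particular, $\operatorname{eff}(F)=1$ forces $\underline T(F)=\infty$.*

*Proof.* We may assume $T=\underline T(F)<\infty$. Choose a subsequence as in Proposition 3.6, so that $\alpha\ge\eta a_*$.

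For $0\le d<M$, put $m=M+1-d$. The sequence $H(a)=H_k(a,a+d)$ vanishes at $a=0$ and at $a=m$. Let $\nabla$ denote its first difference. Fix $\zeta\in(0,1)$, and put

$$\lambda=\frac\zeta{(1-\zeta)^2},\qquad f(a)=\frac{(1-\zeta^a)(1-\zeta^{m-a})}{1+\zeta^m}.$$

Then $f(0)=f(m)=0$, and $f(a)-\lambda\big(f(a+1)-2f(a)+f(a-1)\big)=1$ for $0<a<m$. Summation by parts and Cauchy–Schwarz give

$$\sum H=\sum Hf+\lambda\sum\nabla H\,\nabla f\le\Big(\sum H^2+\lambda\sum(\nabla H)^2\Big)^{1/2}\Big(\sum f\Big)^{1/2}.\tag{3.9}$$

Draw $k$ independent uniform elements of $\{1,\dots,M\}$. Let $m_-$ be the smallest, and let $m_+$ be $M+1$ minus the largest. The smallest and largest equal $(a,b)$ with probability $p_k(b-a)$. For integers $i,j\ge0$,

$$\mathbb P(m_->i,\ m_+>j)=\Big(1-\frac{i+j}M\Big)_+^k\le e^{-k(i+j)/M}.\tag{3.10}$$

Multiply (3.9) by $\sqrt{p_k(d)}$, sum over $d$, and apply Cauchy–Schwarz again. By (3.5),

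$$c_k\alpha\le(\mathcal N_k+\lambda\mathcal D_k)\,\mathbb E\big[(1-\zeta^{m_-})(1-\zeta^{m_+})\big]\le(\mathcal N_k+\lambda\mathcal D_k)\Big(\frac{1-\zeta}{1-\zeta e^{-k/M}}\Big)^2.$$

The last step uses (3.10) and $1-\zeta^{m_\pm}=(1-\zeta)\sum_{i\ge0}\zeta^i\mathbf 1_{m_\pm>i}$. Summing over $k$ with the help of (3.5) gives

$$1+\frac{\lambda T}{2M^2}\ge\alpha\sum_{k=0}^{k_0}c_k\Big(\frac{1-\zeta e^{-k/M}}{1-\zeta}\Big)^2.$$

Take $\zeta=e^{-1/(\ell M)}$ with $\ell>0$. Let $M\to\infty$ and then $k_0\to\infty$. The numbers $a_*c_k$ form a probability distribution with mean $\chi$, so Jensen's inequality yields

$$1+\frac{\ell^2T}2\ge\eta\sum_{k\ge0}a_*c_k(1+k\ell)^2\ge\eta(1+\chi\ell)^2.$$

The choice $\ell=(1-\eta)/(\eta\chi)$ gives $T\ge2\eta\chi^2/(1-\eta)$.

For the other term in $\Lambda$, use $f(a)=a(m-a)/2$, whose second difference is $-1$. In place of (3.9) we obtain $(\sum H)^2\le\sum(\nabla H)^2\cdot\sum f$. Hence

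$$c_k\alpha\le\tfrac12\mathcal D_k\,\mathbb E[m_-m_+].$$

Summing the equality in (3.10) over $i,j$ shows that $\mathbb E[m_-m_+]/M^2\to1/((k+1)(k+2))$. The same two limits now give

$$T\ge4\eta\sum_{k\ge1}a_*c_k(k+1)(k+2)=\eta\chi\Big(24+\frac{8\kappa^2}{1-\kappa}\Big).$$

The sum is evaluated from $a_*c_k=\chi(1-\kappa)^2\kappa^{k-1}$ and $(k+1)(k+2)=6k+(k-1)(k-2)$. □

**Theorem 3.8** (Near-attainment by tapers). *For every $\eta\in(0,1)$, $T^*(\eta)\le\frac{16}9\Lambda(\eta)$. Moreover, $T^*(\eta)/\Lambda(\eta)\to1$ in each of two limits: as $\eta\to1$ with $\gamma,\theta$ fixed, and as $\chi\to0$ with $\eta$ fixed.*

*Proof.* Let $h\ge0$ be Lipschitz on $\mathbb R$ and supported in $[0,1]$, with $\int h=1$ and $\|h\|^2=1+\varepsilon$. Suppose that $0<\varepsilon\le(1-\eta)/\chi$. We claim that

$$T^*(\eta)\le\frac{2\eta\chi\|h'\|^2}{(1-\chi_1\varepsilon)^2}.\tag{3.11}$$

Since $\chi_1\varepsilon<1$, the function $h$ is a profile, and

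$$\eta_h:=\frac{\Phi(1)}{\Phi(1+\varepsilon)}=\frac{1-\chi_1\varepsilon}{1+\chi_2\varepsilon}>1-\chi\varepsilon\ge\eta.$$

Suppose first that $h\in C^2$. Toss one coin. With probability $\eta/\eta_h$, use the rule of Proposition 3.3 at all times. Otherwise output one fixed random projector at all times. The resulting rule has efficiency $\eta$ and $\overline T=2\eta\|h'\|^2\Phi'(1+\varepsilon)/\Phi(1)$, which is the right side of (3.11). A Lipschitz $h$ is an $H^1$ limit of nonnegative $C^2$ functions of integral one supported in $[0,1]$. The strict inequalities $\eta_h>\eta$ and $\chi_1\varepsilon<1$ survive the approximation, so (3.11) follows.

For $\ell>0$ and $0\le s\le1$, take

$$h(s)=\frac1{1-u}\Big(1-\frac{\cosh((s-\frac12)/\ell)}{\cosh(1/(2\ell))}\Big),\qquad u=2\ell\tanh\frac1{2\ell}.$$

With $\sigma=\frac12\cosh^{-2}(1/(2\ell))$, integration gives $\int h=1$ and

$$\varepsilon=\frac{u/2+\sigma-u^2}{(1-u)^2},\qquad\ell^2\|h'\|^2=\frac{u/2-\sigma}{(1-u)^2}.$$

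These two quantities sum to $u/(1-u)\le2\ell/(1-u)$. By the arithmetic–geometric mean inequality, $\varepsilon\|h'\|^2\le(1-u)^{-2}$. When $u\le1/5$ we also have $\varepsilon\ge\frac38u/(1-u)$, and therefore

$$\varepsilon\|h'\|^2\le(1+8\varepsilon/3)^2.$$

As $\ell\to0$, both $u$ and $\varepsilon$ tend to zero, while $\varepsilon\ge3/32$ at $u=1/5$. By continuity, every $\varepsilon\in(0,1/12]$ occurs with $u\le1/5$.

Put $\Theta=\Lambda(\eta)/(\eta\chi)$ and choose $\varepsilon=2/\Theta$. Then $\varepsilon\le1/12$ and $\varepsilon\le(1-\eta)/\chi$, so (3.11) gives

$$T^*(\eta)\le\Lambda(\eta)\Big(\frac{1+8\varepsilon/3}{1-\chi_1\varepsilon}\Big)^2.\tag{3.12}$$

Since $\Theta\ge24+8(\chi_1-\kappa)\ge16+8\chi_1$, we have $\chi_1\varepsilon\le\frac14-2\varepsilon$. Equivalently, $1-\chi_1\varepsilon\ge\frac34(1+8\varepsilon/3)$. This gives the factor $16/9$.

As $\eta\to1$, we have $\varepsilon\to0$, so the factor in (3.12) tends to one. For $\chi\le5(1-\eta)$, apply (3.11) to $h(s)=6s(1-s)$, which has $\varepsilon=1/5$ and $\|h'\|^2=12$. It gives $T^*(\eta)\le24\eta\chi/(1-\chi_1/5)^2$, while $\Lambda(\eta)\ge24\eta\chi$. Together with Theorem 3.7, this proves both limits. □

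## 4 Points left open

The exact value of $T^*(\eta)$ in the interval $[\Lambda,\frac{16}9\Lambda]$ is not determined. In particular, we do not show that tapers are exactly optimal outside the two limits of Theorem 3.8.

The spikes are equal, fixed, and strictly above the threshold. All limits in $\theta$, $\gamma$ or $\eta$ are taken after $n\to\infty$. Unequal spikes, spikes approaching the threshold as $n$ grows, and spikes of order $n$ as in [1] are not covered.

## 5 Combined statement

**Theorem 5.1** (Least adjacent-window increment). *Under Assumptions 2.1 and 2.2, the flat-window projector satisfies*

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=(4\chi+o(1))\,\frac rW.$$

*For $0<\eta<1$, every rolling rule of efficiency at least $\eta$ satisfies*

$$\mathbb E\|F_t-F_{t-1}\|_F^2\ge(\Lambda(\eta)-o(1))\,\frac r{W^2}.$$

*The optimal constant obeys $\Lambda(\eta)\le T^*(\eta)\le\frac{16}9\Lambda(\eta)$. Furthermore, $T^*(\eta)\sim2\chi^2/(1-\eta)$ as $\eta\to1$ with $\gamma,\theta$ fixed, and $T^*(\eta)\sim24\eta\chi$ as $\chi\to0$ with $\eta$ fixed.*

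*Proof.* Combine Proposition 3.2 with Theorems 3.7 and 3.8. □

**Remark 5.2** (The baseline). In this model, the coefficient of [1] is $\mathfrak d_{\rm sub}=2r(n-r)(1+\theta)/\theta^2\sim2rW(\kappa+\nu)$. For weak spikes, the formula $2\mathfrak d_{\rm sub}/W^2$ of [1] must therefore be divided by $(1-\kappa)(1+\nu)$. Giving up any fixed fraction of the overlap lowers this level by a factor of order $W$, and no rolling rule of positive efficiency gains more. Three limits show the size of the remaining increment.

* As $\theta\to\infty$, the least increment is asymptotic to $12\eta\,\mathfrak d_{\rm sub}/W^3$.
* As $\eta\to1$, the least increment per unit rank is asymptotic to the square of the flat-window increment per unit rank, divided by $8(1-\eta)$.
* Let $W_c=n/\theta^2$ be the critical width. As $\kappa\uparrow1$, the flat-window increment is asymptotic to $4r/(W-W_c)$, and the least increment at fixed $\eta$ has order $r/(W-W_c)^2$.

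**Remark 5.3** (Earlier work). The closest prior results are the strong-spike rate of [1] and the first-order law for overlapping windows in fixed dimension derived by Koman [8]. In the proportional regime, Riabov, Tikhonov and Bouchaud [9] compute averaged eigenvector overlaps for intersecting flat windows. Lemma 3.1(2) is a weighted analogue of their two-resolvent trace. The efficiency formula in Proposition 3.3 is, after a change of variables, the weighted-PCA overlap of Hong, Fessler and Balzano [10]. Wang [11] studies the sensitivity of PCA to resampling. These works analyze particular spectral estimators.

Choosing the smoothest linear moving average is a classical problem in actuarial graduation (see Shiu [12]), and the parabolic weights belong to that tradition. Stability lower bounds in other settings include those of Woodruff and Zhou [13] for worst-case streams and of Yu and Zadik [14] for problems whose minimum mean squared error jumps under added noise.

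Three devices in the proofs are borrowed. Integration by parts over the orthogonal group is used for subspace estimation by Wahl [15]. Splitting by degree follows the Hoeffding and Fock-space decompositions. Replacing coefficients by their norms, which removes the choice of basis, is the idea behind the diamagnetic inequality. We know of no earlier lower bound on the adjacent-window increment of arbitrary subspace estimators in the proportional regime.
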